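# Dictating Similarity-Based Sign Prediction for a Group

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many signs a group of $k$ nodes with $m$ common neighbors must remove to control the Signed Common Neighborhood scores of all its pairs at once. Suppose that $m$ is large, $k\le m/\mathrm{polylog}\,m$, and the matrix of scores has spectral norm at most $m/\lceil\ln m\rceil^2$. Then a randomized polynomial-time algorithm turns this matrix exactly into any integer score matrix obeying the same bound. For uniformly random signs and $\mathrm{polylog}\,m\le k\le m/\mathrm{polylog}\,m$, we determine the optimal cost. With high probability, making all scores zero, or reversing all their signs, takes $(\frac12+o(1))\sqrt{k^3m/\ln(m/k)}$ removals, whereas eliminating the common neighborhoods takes $(k-1)m$.**

## I. Introduction

Attacks on similarity measures have been studied mainly through computational complexity and heuristics. This is the case for link prediction [3], [4] and for weight prediction in signed networks [5]. Godziszewski et al. [1] (see also [2]) introduced attacks on sign prediction, in which the signs of some links are removed to hide the signs of others. They proved several versions NP-hard and proposed the Tally heuristic. They also singled out the case where the targets are all pairs within a group of nodes, for which eliminating the common neighborhoods is tractable.

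Signed networks offer a possibility that unsigned ones lack. Common neighbors need not be eliminated, because their contributions can be made to cancel. For a group, however, each removal changes the scores of $k-1$ pairs, and all $\binom k2$ scores must reach their intended values together. *How many removals does this take?*

In matrix terms, we ask how many entries of a $k\times m$ sign matrix must be replaced by zeros to make its rows exactly orthogonal. The closest mathematical work that we know of counts sign matrices with orthogonal rows [6], [7]. Its Fourier estimates require $m$ to be at least of order $k^3$, and it does not address repairing a given matrix. Ferber, Luh and McKinley [8] study a different repair problem, namely how many changes make the rows of a random sign matrix dependent.

We give two answers, both for groups of up to $m/\mathrm{polylog}\,m$ nodes. First, if the score matrix has small spectral norm, the group can replace it by any other such matrix (Theorem 1). This needs no randomness in the network, and in particular it lets the group dictate every prediction. Second, for uniformly random signs and groups of at least polylogarithmic size, we find the cost of neutralizing or reversing all predictions, including its leading constant (Theorem 2). A weighted, randomized form of Tally, followed by an exact correction, attains this cost within any factor $1+\varepsilon$.

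The exact correction follows the pattern of absorption [9] and iterative absorption [10]. It also borrows the contraction of a residual on fresh batches from Gross [11], Krivine's sine correction of Gaussian rounding (see [12]), and systematic sampling [13]. Our results are asymptotic. We have not optimized the logarithmic factors, and we make no claim about networks of practical size.

## II. Background

In a signed network, a common neighbor of $u$ and $v$ is *similar* if its links to them carry the same sign, and *dissimilar* if they carry opposite signs. The **Signed Common Neighborhood** score $\mathrm{SCN}(u,v)$ is the number of similar common neighbors minus the number of dissimilar ones [14]. The **Signed Jaccard** score is a normalization of SCN and has the same sign.

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product, with norm $\|\cdot\|_F$. The submatrix of $M$ on rows $S$ and columns $J$ is $M[S,J]$. Let $\mathrm{off}(M)$ be $M$ with its diagonal set to zero, so that $\|\mathrm{off}(M)\|\le2\|M\|$. Define
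$$\Gamma(M)=\mathrm{off}(MM^\top).$$
This map is additive over columns. For a sign matrix with $n$ columns, $MM^\top=n\,\mathrm{Id}+\Gamma(M)$.

Throughout, $m$ is large and $\ell=\lceil\ln m\rceil$. We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* (with overwhelming probability) for probability $1-O(m^{-10})$. Besides the scalar Hoeffding and Bernstein inequalities, we use the following facts, with all dimensions at most $m$.

- **(F1) Matrix Bernstein** [15]. Let $Z_j$ be independent centered matrices with $\|Z_j\|\le s$. If $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $v$, then w.o.p. $\|\sum Z_j\|=O(\sqrt{v\ell}+s\ell)$. Hence, for independent vectors with $|z_j|^2\le s$ and $\|\sum\mathbb Ez_jz_j^\top\|\le v$, w.o.p.
$$\Big\|\sum(z_jz_j^\top-\mathbb Ez_jz_j^\top)\Big\|=O(\sqrt{sv\ell}+s\ell).$$
The last bound also holds for vectors drawn without replacement from a finite list [16].
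- **(F2) Random matrices** [17, Theorems 4.4.5 and 4.6.1]. An $a\times n$ matrix with independent centered entries bounded by $2$ has norm $O(\sqrt a+\sqrt n+\sqrt\ell)$ w.o.p. If its entries are uniform signs, its image under $\Gamma$ has norm $O(\sqrt{n(a+\ell)}+a+\ell)$ w.o.p.
- **(F3) Sheppard's formula.** Standard Gaussians $\gamma,\gamma'$ with correlation $t$ satisfy $\mathbb E[\mathrm{sgn}\,\gamma\cdot\mathrm{sgn}\,\gamma']=\frac2\pi\arcsin t$.
- **(F4) Poincaré inequality** [18]. For uniform $x\in\{\pm1\}^k$, we have $\mathrm{Var}\,\varphi\le\sum_a\mathbb E(\partial_a\varphi)^2$, where $\partial_a\varphi=\frac12(\varphi|_{x_a=1}-\varphi|_{x_a=-1})$.

## III. Attack Model

The group is $[k]=\{1,\dots,k\}$ with $k\ge2$. All links within it are targets, and their signs are hidden. Each of $m$ further nodes is linked to every member, and $X\in\{\pm1\}^{k\times m}$ records the signs of these links. Any of these signs may be removed.

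An *attack* is a matrix $Y$ with $Y_{ij}\in\{0,X_{ij}\}$. Its *cost* is its number of zeros. The SCN scores form the matrix $\Gamma(X)$ before the attack and $\Gamma(Y)$ after it. A *score matrix* is any symmetric integer $k\times k$ matrix with zero diagonal.

The first two problems below are the group cases of NSP and RSP from [1], with the budget minimized.

**Problem 1** (NEUTRALIZING A GROUP)**.** *Given $X$ and $r\ge0$, find a cheapest attack such that all entries of $\Gamma(Y)$ lie in $[-r,r]$.*

**Problem 2** (REVERSING A GROUP)**.** *Given $X$, find a cheapest attack such that $\mathrm{sgn}\,\Gamma(Y)=-\mathrm{sgn}\,\Gamma(X)$ entrywise.*

**Problem 3** (PRESCRIBING THE SCORES)**.** *Given $X$ and a score matrix $T$, find a cheapest attack such that $\Gamma(Y)=T$.*

Nodes adjacent to only part of the group can be accommodated in Problem 3 by subtracting their contribution from $T$. For comparison, eliminating all signed common neighborhoods costs exactly $(k-1)m$, since each column may then keep only one sign.

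## IV. Cost Analysis

### A. Main Results

Our first result holds for every input that satisfies a spectral condition.

**Theorem 1.** *Let $m$ be sufficiently large and $k\le m/\ell^{10}$. Let $X\in\{\pm1\}^{k\times m}$ and a score matrix $T$ satisfy $\|\Gamma(X)\|,\|T\|\le m/\ell^2$. Then there is an attack with $\Gamma(Y)=T$ and cost*
$$O\big(k\,\|\Gamma(X)-T\|+k^2\ell^9\big).$$
*A randomized polynomial-time algorithm finds one with probability at least $1-1/m$.*

For random signs we can identify the optimum. Put
$$L=\ln\frac mk,\qquad c^*=\frac12\sqrt{\frac{k^3m}{L}}.$$

**Theorem 2.** *Let $m\to\infty$ with $\ell^8\le k\le m/\ell^{20}$, let $X$ be uniformly random, and fix $\varepsilon>0$.*

*(a) W.h.p., every attack with $\langle\Gamma(X),\Gamma(Y)\rangle\le\varepsilon k^2m$ costs at least $(1-2\varepsilon)c^*$.*

*(b) Let $T$ be a score matrix, possibly depending on $X$, with $\|T\|\le\sqrt{km}/L$. A randomized polynomial-time algorithm finds w.h.p. an attack with $\Gamma(Y)=T$ and cost at most $(1+\varepsilon)c^*$.*

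Every $T$ with entries in $\{-1,0,1\}$ has $\|T\|\le k\le\sqrt{km}/L$. So part (b) lets the group choose a positive, negative or zero score separately for each pair.

**Corollary 1.** *Under the assumptions of Theorem 2, w.h.p. the optimal cost is $(1+o(1))c^*$ both in Problem 1, for any $r=o(\sqrt m)$, and in Problem 2. The same holds for Signed Jaccard in Problem 1 with $r=0$ and in Problem 2.*

*Proof.* For the upper bounds, take $T=0$ and $T=-\mathrm{sgn}\,\Gamma(X)$. For the lower bounds, apply part (a). In Problem 2 the inner product is nonpositive. In Problem 1 it is at most $kr\|\Gamma(X)\|_F=o(k^2m)$, by Lemma 1 below. The Signed Jaccard statements depend only on the signs of the scores. □

Theorem 1 is proved in Section V, and Theorem 2(b) in Section VI.

### B. Lower Bounds

**Lemma 1.** *Let $\ell^8\le k\le m$ and let $X$ be uniformly random. W.h.p., $G=\Gamma(X)$ has norm $O(\sqrt{km})$, all its entries are $O(\sqrt{m\ell})$, and each of its rows has squared length $(k-1)m\,(1+O(\sqrt{\ell/k}))$.*

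*Proof.* The first two claims follow from (F2) and Hoeffding's inequality. Given row $i$ of $X$, the variables $G_{ia}^2/m$ with $a\ne i$ are independent, have mean $1$, and are subexponential with an absolute constant. Bernstein's inequality gives the third claim. □

*Proof of Theorem 2(a).* Let $G=\Gamma(X)$. Then $X_{ij}(GX)_{ij}=k-1+\zeta_{ij}$, where
$$\zeta_{ij}=\sum_{a\ne i}\sum_{j'\ne j}X_{ij}X_{aj}X_{ij'}X_{aj'}.$$
Given row $i$ and column $j$, this is a sum of fewer than $km$ independent uniform signs. With $\tau=\sqrt{kmL}$, Hoeffding's inequality gives
$$\mathbb E(\zeta_{ij}-\tau)_+\le\int_\tau^\infty e^{-t^2/(2km)}\,dt\le\frac{km}{\tau}e^{-L/2}=\frac{k}{\sqrt L}.$$
By Markov's inequality, w.h.p. $\sum_{i,j}(\zeta_{ij}-\tau)_+=o(k^2m)$. Assume this and the conclusions of Lemma 1.

Let $Y$ be an attack as in the statement, let $c$ be its cost, and put $D=X-Y$. Since $G$ has zero diagonal and $\|D\|_F^2=c$,
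$$\begin{aligned}(1-\varepsilon-o(1))k^2m&\le\langle G,XX^\top-YY^\top\rangle\\&=2\langle GX,D\rangle-\langle G,DD^\top\rangle\\&\le2c(k+\tau)+o(k^2m)+c\|G\|.\end{aligned}$$
Both $k$ and $\|G\|$ are $o(\tau)$. Hence $c\ge(1-\varepsilon-o(1))k^2m/(2\tau)$, and $k^2m/(2\tau)=c^*$. □

Thus the first term in Theorem 1 cannot be improved in general by more than a factor of order $\sqrt L$. The next observation concerns the second term and the hypotheses.

**Proposition 1.** *Let $X$ be any sign matrix.*

*(a) If $k\le m$, some score matrix with entries in $\{-1,0,1\}$ cannot be reached at a cost below $k(k-1)/(6\ell)$.*

*(b) Making all scores zero costs at least $(k-m)m$.*

*(c) Making all scores zero costs at least $|\sum_{i,j}X_{ij}|-m\sqrt k$.*

*Proof.* (a) There are $3^{k(k-1)/2}$ such matrices, and at most $(km+1)^c\le e^{3\ell c}$ attacks of cost at most $c$.

(b) At most $m$ pairwise orthogonal rows can be nonzero.

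(c) If $\Gamma(Y)=0$, then $|Y^\top\mathbf 1|^2=\mathrm{tr}\,YY^\top\le km$. By Cauchy–Schwarz, $|\sum Y_{ij}|\le m\sqrt k$. Each removal changes this sum by one. □

By (b), the permitted group size in Theorem 1 is optimal up to logarithmic factors. By (c), some balance assumption is needed for a cheap attack. If 10% of the signs are negative, as in the synthetic networks of [1], a large group must remove at least about 80% of its signs.

## V. The Halving Algorithm

We now prove Theorem 1. The algorithm reserves some columns, removes all their signs, and then restores selected ones. It maintains the *residual* $R=T-\Gamma(Y)$. It splits the group in two, makes the residual between the halves exactly zero, and continues within each half. The difficulty is to bound the error that this creates inside the halves.

### A. Blocks and Batches

Let $K$ be the least power of two with $K\ge k$. For $g=1,2,4,\dots,K$, a *block of scale $g$* is a nonempty set of the form $[k]\cap\{(t-1)g+1,\dots,tg\}$. For $g\ge2$, it splits into a left half $A$ and a possibly empty right half $B$, of scale $g/2$. If $B\neq\emptyset$, then $|A|=g/2$.

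Put $\rho=\|\Gamma(X)-T\|$. Let $n_0$ be the least number of the form $2^tK\ell^8$, with $t\ge0$ an integer, such that $n_0\ge32\rho$.

**Algorithm 1** Halving

```
Input: a sign matrix X and a score matrix T.
Draw all the batches below as disjoint random sets of columns.
Y := X with every column of every batch set to zero
for n = n_0, n_0/2, ..., 2Kℓ^8 do          (skipped if n_0 = Kℓ^8)
    contract [k] on a new batch of n columns             (Lemma 2)
for g = K, K/2, ..., 2 do
    for each block S of scale g, with halves A and B, do
        contract S on a new batch of gℓ^8 columns        (Lemma 2)
        if B is nonempty then
            for h = g/2, g/4, ..., 1 do
                give each block I ⊆ A of scale h a new batch J_I
                    of hℓ^6 columns, and run round h  (Lemmas 3, 4)
return Y
```

The number of reserved columns is
$$N\le2n_0+O(K\ell^9)=O(\rho+k\ell^9)=O(m/\ell).$$
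So there are enough columns, and the cost is at most $kN$, as claimed.

The batch sizes are fixed in advance. Hence any prescribed union $J$ of batches is a uniformly random set of its size $n$. Let $S$ be a fixed set of at most $s$ rows. A random column $x$ of $X[S,[m]]$ has $|x|^2\le s$ and $\mathbb Exx^\top=\mathrm{Id}+\Gamma(X)[S,S]/m$. By (F1), w.o.p.
$$\|\Gamma(X[S,J])\|\le n/\ell^2+O(\sqrt{sn\ell}+s\ell).\tag{1}$$

We need (1) only for $O(k^2)$ pairs $(S,J)$, all specified in advance. We fix batches for which it holds for these pairs. All later probabilities refer to fresh random choices of the algorithm.

### B. Contracting the Residual

For signs $x$ and $u$, the number $(x+u)/2$ lies in $\{0,x\}$. So averaging $X$ with any sign matrix is a legal attack.

**Lemma 2.** *Let $S$ be a block of scale $g$ and $J$ a new batch of $n\ge g\ell^8$ columns. If $\|R[S,S]\|\le n/16$, we can restore signs in $S\times J$ so that w.o.p. $\|R[S,S]\|=O(\sqrt{gn\ell})$ afterwards.*

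*Proof.* By (1), $\|\Gamma(X[S,J])\|\le n/4$. Therefore
$$P=\frac1n\big(4R[S,S]-\Gamma(X[S,J])\big)$$
has norm at most $1/2$. Let $\Sigma=\mathrm{Id}+\sin(\pi P/2)$, with the sine applied entrywise. The spectral norm is submultiplicative under entrywise products, so the power series of the sine gives $\|\Sigma-\mathrm{Id}\|\le\sinh(\pi/4)<1$. Thus $\Sigma$ is a correlation matrix.

For each $j\in J$ independently, let $u_j$ be the vector of signs of a centered Gaussian vector with covariance $\Sigma$. Then $\mathbb Eu_j=0$, and $\mathbb Eu_ju_j^\top=\mathrm{Id}+P$ by (F3). Let $x_j$ be column $j$ of $X$ restricted to $S$, and restore $y_j=(x_j+u_j)/2$. We get
$$\sum_j\mathbb Ey_jy_j^\top=\frac14\Big(\sum_jx_jx_j^\top+n(\mathrm{Id}+P)\Big).$$
This matrix has norm at most $n$, and its off-diagonal part is $R[S,S]$. Since $|y_j|^2\le g$, the claim follows from (F1). □

### C. Clearing the Residual Between Two Halves

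Fix a block of scale $g$ with nonempty halves $A$ and $B$, and write $Q=R[B,A]$. We say that $Q$ is *$h$-small* if
$$\|Q\|\le\sqrt{gh}\,\ell^{25/4}\quad\text{and}\quad|Q[b,I]|\le h\ell^5$$
for every $b\in B$ and every block $I\subseteq A$ of scale $h$.

In round $h$, put $n=h\ell^6$, and let $J$ be the union of the batches $J_I$. Thus $|J|=g\ell^6/2$. Let $F=X[B,J]$. Let $X_0$ be the $A\times J$ matrix that agrees with $X$ on the rectangles $I\times J_I$ and vanishes elsewhere. By (1),
$$\|F\|=O(\sqrt g\,\ell^3),\qquad\|X_0\|=O(\sqrt n),\qquad|(FX_0^\top)[b,I]|=O(h\ell^4).\tag{2}$$
The last bound holds because the vector in question is part of a row of $\Gamma(X[I\cup\{b\},J_I])$.

The round restores a matrix $W$ on $A\times J$ and a matrix $Z$ on $B\times J$. This replaces $Q$ by $Q'=Q-ZW^\top$. It also subtracts $\Gamma(W)$ from $R[A,A]$ and $\Gamma(Z)$ from $R[B,B]$.

**Lemma 3.** *If $h\ge2$ and $Q$ is $h$-small, we can choose $W$ and $Z$ so that w.o.p. $Q'$ is $(h/2)$-small and $\|W\|^2+\|Z\|^2=O(g\ell^{13/2})$.*

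*Proof.* Let $\Xi$ have independent uniform signs on the support of $X_0$ and zeros elsewhere. Put
$$W=\tfrac12(X_0+\Xi),\qquad M=\tfrac4nQ\,\Xi.$$
By Hoeffding's inequality, each entry of $M$ is $O(h\ell^5\sqrt\ell/n)=o(1)$. Given $\Xi$, we can therefore draw a matrix $V$ of independent signs with mean $M$. Put $Z=\frac12(F+V)$. Expanding the product $ZW^\top$ gives
$$Q'=Q\Phi-\tfrac12FW^\top-\tfrac12(V-M)W^\top,\qquad\Phi=\mathrm{Id}-\tfrac1n\Xi(\Xi+X_0)^\top.\tag{3}$$

The matrix $\Phi$ is block diagonal, with one block for each $I$. Let $\xi_j$ and $x_j$, for $j\in J_I$, be the columns of $\Xi$ and $X_0$ restricted to $I$. Apply (F1) to $\sum(\xi_j\xi_j^\top-\mathrm{Id})$ and to $\sum\xi_jx_j^\top$. In both sums the summands have norm at most $h$, and the variance parameter is $O(hn)$. Hence
$$\|\Phi\|=O(\sqrt{h\ell/n})=O(\ell^{-5/2}),\qquad\|\Xi\|,\|W\|=O(\sqrt n).$$

By Hoeffding's inequality, all entries of $F\Xi^\top$ and of $(V-M)W^\top$ are $O(\sqrt{n\ell})$. Together with (2) and (3), this gives
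$$|Q'[b,I]|\le O(\ell^{-5/2})\,h\ell^5+O(h\ell^4)+O(\sqrt{hn\ell})\le\tfrac h2\ell^5.$$
The same bound then holds on each half of $I$.

By (F2), $\|V-M\|=O(\sqrt g\,\ell^3)$. So (2) and (3) also give
$$\|Q'\|\le O(\ell^{-5/2})\|Q\|+O(\sqrt{gh}\,\ell^6)\le\sqrt{gh/2}\,\ell^{25/4}.$$
Thus $Q'$ is $(h/2)$-small.

Finally, $\|M\|=O(\|Q\|/\sqrt n)=O(\sqrt g\,\ell^{13/4})$. Since $2Z=F+M+(V-M)$, the bound on $\|Z\|$ follows. □

**Lemma 4.** *If $Q$ is $1$-small, round $1$ can achieve $Q'=0$, with $\Gamma(W)=0$ and w.o.p. $\|Z\|^2=O(g\ell^7)$.*

*Proof.* Now $n=\ell^6$, and each $a\in A$ has its own batch $J_a$. Take $W=X_0$, so that $WW^\top=n\,\mathrm{Id}$. Put
$$M=\tfrac1n(2Q-FW^\top)W,\qquad\bar Z=\tfrac12(F+M).$$
Then $\bar ZW^\top=Q$. By (2), each entry of $M$ has absolute value at most $(2\ell^5+O(\ell^4))/n\le1$. So $\bar Z_{bj}$ lies between $0$ and $X_{bj}$. Moreover,
$$\|M\|\le2\|Q\|/\sqrt n+\|F\|=O(\sqrt g\,\ell^{13/4}).$$

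It remains to round $\bar Z$ while preserving $\bar ZW^\top$. Do the following independently for each $(b,a)\in B\times A$. Number the columns of $J_a$ as $1,\dots,n$. The numbers $t_j=\bar Z_{bj}X_{aj}$ sum to the integer $Q_{ba}$. Let $p_0=0,p_1,\dots,p_n$ be their partial sums, draw $\theta$ uniformly from $[0,1)$, and set
$$\hat t_j=\lfloor p_j+\theta\rfloor-\lfloor p_{j-1}+\theta\rfloor,\qquad Z_{bj}=\hat t_jX_{aj}.$$
Then $\hat t_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$, $\mathbb E\hat t_j=t_j$, and $\sum\hat t_j=Q_{ba}$. Consequently $Z_{bj}\in\{0,X_{bj}\}$, $\mathbb EZ=\bar Z$, and $ZW^\top=Q$.

The rows of $Z-\bar Z$ are independent and have squared length at most $gn$. The covariance matrix of each row is block diagonal with blocks of trace at most $n$, so its norm is at most $n$. Applying (F1) with $s=v=gn$ gives $\|Z-\bar Z\|^2=O(gn\ell)=O(g\ell^7)$. Since $\|\bar Z\|^2=O(g\ell^{13/2})$, the lemma follows. □

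### D. Proof of Theorem 1

Let $J$ be the set of all $N=O(n_0\ell)$ reserved columns. Initially $R=T-\Gamma(X)+\Gamma(X[[k],J])$. By (1),
$$\|R\|\le n_0/32+O(n_0/\ell)\le n_0/16.$$
Each contraction in the first loop takes the bound $n/16$ to $O(\sqrt{Kn\ell})\le n/32$. So after that loop, $\|R\|\le K\ell^8/16$.

We show by induction that every block $S$ of scale $g$ is reached with
$$\|R[S,S]\|\le g\ell^8/16.$$
Given this bound, Lemma 2 reduces the norm to $O(g\ell^{9/2})$. In particular, $Q$ becomes $(g/2)$-small. Lemmas 3 and 4 then make $Q$ zero in $O(\ell)$ rounds. Afterwards the norms of $R[A,A]$ and $R[B,B]$ are at most
$$O(g\ell^{9/2})+O(\ell)\cdot O(g\ell^{13/2})+O(g\ell^7)=O(g\ell^{15/2})\le\tfrac g2\,\ell^8/16.$$
The same bound holds if $B$ is empty. Work on $S$ changes only $R[S,S]$, so the induction is complete.

Every pair of members is separated by the halves of exactly one block. Its residual is set to zero there, and no later step restores signs of both members in the same column. Hence $R=0$ at the end.

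We used $O(m^3)$ estimates, each holding w.o.p. given the earlier ones. So the algorithm succeeds with probability at least $1-1/m$. All steps take polynomial time, since the random choices need only be sampled to inverse-polynomial accuracy in total variation. □

## VI. The Weighted Tally Algorithm

On random signs, Theorem 1 gives the cost $O(\sqrt{k^3m})$, which is too large by a factor of order $\sqrt L$. To prove Theorem 2(b), we first cancel almost all of the scores by well-chosen removals.

When no entry of $G=\Gamma(X)$ is zero, the Tally heuristic of [1] initially ranks the link $(i,j)$ by $X_{ij}(\mathrm{sgn}(G)X)_{ij}$. We use a score of the form $X_{ij}(GX)_{ij}$, the quantity that governed the lower bound, and remove signs with a probability that increases with it.

### A. The Removal Rule

Fix $\eta\in(0,1/4)$ with $(1-3\eta)^{-1/2}<1+\varepsilon$. Split $X=(X_1\mid X_2)$, where $X_2$ has $n=\lceil m/L^2\rceil$ columns. Define
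$$G=\Gamma(X_1),\qquad\sigma=\sqrt{(k-1)(m-n)},\qquad\lambda=\sqrt{(1-3\eta)L},$$
$$\Lambda=\frac\lambda\sigma G,\qquad q=\frac{\sigma}{2\lambda n},\qquad\psi(w)=qe^{w-\lambda^2/2},\qquad f=\frac\psi{1+\psi}.$$
These choices ensure that $2nq\Lambda=G$.

**Algorithm 2** Weighted Tally

```
Input: a sign matrix X = (X_1 | X_2) and a score matrix T.
for each column x of X_2 and each i in [k], independently, do
    w_i := x_i (Λx)_i          (computed from the original column)
    remove the sign x_i with probability f(w_i)
Y_2 := the resulting attack on X_2
Y_1 := Halving(X_1, T − Γ(Y_2))
return (Y_1 | Y_2)
```

We condition on $X_1$ satisfying Lemma 1. Put $\delta=q^{\eta^2}+\ell^{3/2}/\sqrt k$. Then
$$\|\Lambda\|=O(\lambda),\qquad\max_{i,a}|\Lambda_{ia}|=O(\lambda\sqrt{\ell/k}),\qquad\sum_a\Lambda_{ia}^2=\lambda^2+O(\delta).\tag{4}$$
Also $\ln(1/q)=(\frac12-o(1))L$. Since $L\to\infty$, $L\le\ell$ and $k\ge\ell^8$, we obtain
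$$\lambda^2/2\le(1-2\eta)\ln(1/q),\qquad q\le(k/m)^{1/3},\qquad\delta\lambda^4=o(1).\tag{5}$$

### B. The Effect on One Column

Let $x$ be a uniform column and $y$ the result of applying the rule to it. Put $d=x-y$ and $\Delta=xx^\top-yy^\top$.

**Lemma 5.** *We have $\mathbb E|d|^2=(1+o(1))kq$, $\ \|\mathrm{off}(\mathbb E\Delta)-2q\Lambda\|=o(q)$, and $\|\mathbb E\Delta^2\|=O(k\sqrt q)$.*

*Proof.* We use the elementary properties $f'=f-f^2$ and $|f''|,|f'''|\le f$. They also give $f(w+t)\le e^{|t|}f(w)$.

*Removal probabilities.* For fixed $i$, the products $x_ix_a$ with $a\ne i$ are independent uniform signs, and $w_i=\sum_a\Lambda_{ia}x_ix_a$. By (4), $\sum_a\Lambda_{ia}^4=O(\delta^2)$. Hence, for $t\in[1,2]$,
$$\mathbb Ee^{tw_i}=\prod_a\cosh(t\Lambda_{ia})=(1+O(\delta))\,e^{t^2\lambda^2/2}.$$
Thus $\mathbb E\psi(w_i)=(1+O(\delta))q$. By (5),
$$\mathbb E\psi(w_i)^{1+\eta}=O\big(q\,(qe^{(1+\eta)\lambda^2/2})^\eta\big)=O(q^{1+\eta^2}).$$
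Both $\psi-f=\psi f$ and $f^2$ lie between $0$ and $\psi^{1+\eta}$. Therefore
$$\mathbb Ef(w_i),\ \mathbb Ef'(w_i)=(1+O(\delta))q,\qquad\mathbb Ef(w_i)^2=O(\delta q).\tag{6}$$
This proves the first claim.

*The linear term.* We have $\Delta=dx^\top+xd^\top-dd^\top$. Fix $a\ne i$, and put $t=\Lambda_{ia}$ and $w'=w_i-tx_ix_a$. Then $w'$ is independent of $x_ix_a$, so
$$\mathbb E[d_ix_a]=\tfrac12\mathbb E[f(w'+t)-f(w'-t)],$$
$$t\,\mathbb Ef'(w_i)=\tfrac t2\mathbb E[f'(w'+t)+f'(w'-t)].$$
By the error bound for the trapezoid rule, these differ by $O(|t|^3\,\mathbb Ef(w_i))=O(q|\Lambda_{ia}|^3)$. By (4), the matrix of these errors has absolute row and column sums $O(q\delta\lambda)$, and hence norm $O(q\delta\lambda)$. Using (6) and $\|\Lambda\|=O(\lambda)$, we get
$$\|\mathrm{off}(\mathbb Edx^\top)-q\Lambda\|=O(q\delta\lambda)=o(q).\tag{7}$$

*The quadratic term.* Put $v_i=x_if(w_i)$. The removals are independent given $x$, so $\mathbb Edd^\top$ and $\mathbb Evv^\top$ agree off the diagonal. The vector $v$ is an odd function of $x$, so $\mathbb Ev=0$.

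For $a\ne i$, Taylor's formula gives
$$\partial_av_i=\Lambda_{ia}f'(w_i)+O(\Lambda_{ia}^2f(w_i)).$$
Since $(\Lambda x)_a$ does not depend on $x_a$, we also have $\partial_av_a=\frac12(f(w_a)+f(-w_a))$. Here $w_a$ is symmetrically distributed, so $\mathbb E(\partial_av_a)^2\le\mathbb Ef(w_a)^2$.

By (4), both $\Lambda$ and the matrix with entries $\Lambda_{ia}^2$ have norm $O(\lambda^2)$. For a unit vector $\theta$, (F4) and (6) therefore give
$$\mathbb E(\theta\cdot v)^2\le\sum_a\mathbb E\Big(\sum_i\theta_i\,\partial_av_i\Big)^2=O(\lambda^4)\sum_i\theta_i^2\,\mathbb Ef(w_i)^2=O(\lambda^4\delta q).$$
By (5), this is $o(q)$. Thus $\|\mathrm{off}(\mathbb Edd^\top)\|=o(q)$, which together with (7) proves the second claim. It also follows that $\|\mathbb Edd^\top\|=O(q)$.

*The variance.* Write $\Delta=yd^\top+dx^\top$. For a unit vector $\theta$,
$$|\Delta\theta|^2\le2k(d\cdot\theta)^2+2|d|^2(x\cdot\theta)^2.$$
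The first term has mean $O(kq)$. Since $\mathbb E|d|^4\le k\,\mathbb E|d|^2=O(k^2q)$ and $\mathbb E(x\cdot\theta)^4\le3$, the second has mean $O(k\sqrt q)$ by Cauchy–Schwarz. This proves the third claim. □

### C. Proof of Theorem 2(b)

Let $\Delta_1,\dots,\Delta_n$ be the independent copies of $\Delta$ given by the columns of $X_2$. Since $G=2nq\Lambda$,
$$G+\Gamma(Y_2)=\Gamma(X_2)-\mathrm{off}\sum_j(\Delta_j-\mathbb E\Delta)-n\big(\mathrm{off}(\mathbb E\Delta)-2q\Lambda\big).$$
We bound the three terms in turn.

- By (F2), the first has norm $O(\sqrt{nk})=O(\sqrt{km}/L)$.
- Since $\|\Delta_j\|\le k$, (F1) and Lemma 5 bound the norm of the second by $O(q^{1/4}\sqrt{nk\ell}+k\ell)$. By (5) and $m/k\ge\ell^{20}$, this is also $O(\sqrt{nk})$.
- By Lemma 5, the third has norm $o(nq)=o(\sqrt{km/L})$.

So the matrix $T'=T-\Gamma(Y_2)$ satisfies w.h.p.
$$\|G-T'\|\le\|T\|+\|G+\Gamma(Y_2)\|=o(\sqrt{km/L}).$$

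Both $\|G\|$ and $\|T'\|$ are $O(\sqrt{km})=O(m/\ell^{10})$, so Theorem 1 applies to $X_1$ and $T'$. That theorem holds for every admissible input, so the dependence of $T'$ on $X$ is harmless. It yields $Y_1$ with $\Gamma(Y_1)+\Gamma(Y_2)=T$. Since $c^*\ge\frac12k^2\ell^{19/2}$, the cost of $Y_1$ is
$$o(k\sqrt{km/L})+O(k^2\ell^9)=o(c^*).$$

The cost of $Y_2$ is a sum of $n$ independent variables with values in $[0,k]$. By Lemma 5, its mean is
$$(1+o(1))knq=(1+o(1))\frac{k\sigma}{2\lambda}=\frac{1+o(1)}{\sqrt{1-3\eta}}\,c^*.$$
Its variance is at most $k$ times its mean, and $c^*/k\to\infty$. By Chebyshev's inequality and the choice of $\eta$, the total cost is w.h.p. at most $(1+\varepsilon)c^*$. □
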